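\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{bm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Yg}{\mathcal{Y}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Ig}{\mathcal{I}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmsigma}{\bm{\sigma}}
\newcommand{\bmalpha}{\bm{\alpha}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\vin}{\mathsf{in}}
\newcommand{\vout}{\mathsf{out}}
\newcommand{\one}{\mathbf{1}}

\title{A Dichotomy for Equilibria in Turn-Based Games with Private Winning Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equilibria with Private Winning Objectives}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Every turn-based game on a finite graph with $\omega$-regular objectives has a Nash equilibrium, provided that the players know one another's objectives.
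We study what remains of this theorem when objectives are private.
The arena is deterministic, all moves are observed and strategies may be randomized, but each player's objective is drawn independently from a finite list and shown only to her.
We prove a dichotomy over all $\omega$-regular winning conditions $W$.
If $W$ is a safety condition, then every game whose objectives are instances of $W$ has a (Bayesian) Nash equilibrium.
For every other $W$, including reachability, some three-player game has no $\eps$-equilibrium for small $\eps>0$, and the existence of an equilibrium is undecidable for five players.
For B\"uchi, co-B\"uchi, parity, Rabin, Streett and Muller objectives we also determine how many players can keep a secret.
An equilibrium always exists when at most one player has a private objective, and its existence is undecidable for two-player games in which both do.
\end{abstract}

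\section{Introduction}

Multiplayer games on graphs are a standard model of users and programs that interact while pursuing their own goals~\cite{Br17}.
The theory rests on an existence theorem: every turn-based game with $\omega$-regular objectives has a Nash equilibrium~\cite{CMJ04,Br17}.
In its proof, a player who deviates is punished by the others, who cooperate to make her objective fail.
To do so, they have to know what her objective is.

Nakanishi, Takata and Seki~\cite{NTS23} pointed out that an objective is personal information, which a user has good reasons to keep to herself.
They studied how to hide it from an adversary who watches the game from outside, and they left adversaries who take part in the game to future work.
Their premise raises a basic question.
An objective that is really private is unknown to the other players, too.
Does the game then still have an equilibrium, and if not always, can we decide when it does?

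In this paper, we answer these questions.
We keep the arenas of~\cite{NTS23}, which are finite, deterministic and turn-based, and in which every move is observed.
Following Harsanyi~\cite{Ha67}, we give each player a finite list of candidate objectives.
Her real objective is drawn from this list, independently of the other players' objectives, and only she learns the result.
We call a player \emph{private} if her list has more than one entry.
Strategies may use randomization and unbounded memory, and every player maximizes her probability of winning.
In an $\eps$-equilibrium, nobody can raise this probability by more than~$\eps$.

Our main result (Theorem~\ref{thm:dichotomy}) classifies all $\omega$-regular winning conditions~$W$.
Consider the games in which every candidate objective is obtained from $W$ by coloring the vertices.
\begin{itemize}
\item If $W$ is a safety condition, then every such game has an equilibrium.
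\item Otherwise, some such game with three players has no $\eps$-equilibrium for small $\eps>0$, and the existence of an equilibrium is undecidable for five players.
\end{itemize}
For B\"uchi, co-B\"uchi, parity, Rabin, Streett and Muller objectives, we also find the exact threshold in the number of private players.
With at most one private player an equilibrium always exists (Theorem~\ref{thm:exist}).
With two, there is a six-vertex game that has no $\eps$-equilibrium for small $\eps$, however slight the uncertainty about the objectives is (Theorem~\ref{thm:yield}), and existence is undecidable (Theorem~\ref{thm:undec}).

The hardest case of the dichotomy is reachability (Theorem~\ref{thm:reach}).
The six-vertex game relies on players who are content to wait forever.
With reachability objectives, waiting forever is the worst outcome for everybody, so one expects that some player can be made to end the game (see Example~\ref{exm:cycle}).
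In our three-player game nobody can take this role.
If a player ends the game abruptly, an opponent exploits the order of her moves, and she regrets not having waited.
If she ends it gradually, each of her two opponents wants to leave just after the other.

\paragraph*{Related work}
Privacy in games on graphs has been studied as secrecy from an observer~\cite{NTS23,KL22} and as a requirement on protocols by which players compute an equilibrium~\cite{PKT25}.
Other models leave a player uncertain about the arena~\cite{AG22} or about which of several fixed strategies her opponent follows~\cite{AA26}.
We are not aware of an earlier study of the existence of Bayesian equilibria for private $\omega$-regular objectives.

The closest results concern undiscounted repeated games in which players know their own payoffs.
There, two-player equilibria exist when only one side has private information~\cite{Sh94}.
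They may fail to exist when both sides do, as shown by Koren~\cite{Ko92} and by Salomon and Forges~\cite{SF15}.
The first case of Theorem~\ref{thm:exist} and Theorem~\ref{thm:yield} are counterparts of these facts for turn-based games with win-lose objectives.
The game in Theorem~\ref{thm:yield} adapts the war of attrition with stubborn players known from bargaining theory~\cite{AbG00}.
Asymmetric information is also known to be an obstacle in stopping games (see the discussion in~\cite{Ja21}), whereas stopping games with perfect information have $\eps$-equilibria~\cite{MY14}.
Theorem~\ref{thm:reach} needs a different mechanism from the war of attrition, because no player may benefit from endless waiting.

Ummels and Wojtczak~\cite{UW11} proved that it is undecidable whether a turn-based stochastic game has an equilibrium \emph{with prescribed payoffs}.
Bouyer, Markey and Stan~\cite{BMS14} proved undecidability without payoff constraints for concurrent games with terminal rewards, and we borrow from this line of work the device of attaching a subgame that has no equilibrium.
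Theorem~\ref{thm:undec} uses no payoff constraints, chance vertices or simultaneous moves.
Its core is the task of punishing all candidate objectives of a player at once, which is a multi-objective game in the sense of~\cite{CFKSW13,ACKWW20}.
We fix probabilities exactly by bounding complementary objectives, in the spirit of~\cite{CFKSTU12}, and we use a matrix encoding of Post's correspondence problem that is familiar from probabilistic automata~\cite{Pa71}.

\paragraph*{Outline}
Section~\ref{sec:prel} recalls games on graphs.
Section~\ref{sec:concept} defines games with private objectives and gives two examples.
Section~\ref{sec:exist} proves the existence and non-existence results.
Section~\ref{sec:undec} proves undecidability and derives the dichotomy, with one lemma deferred to the Appendix.
Section~\ref{sec:conclusion} concludes with the cases that remain open.

\section{Preliminaries}\label{sec:prel}

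\begin{definition}
A \emph{game arena} $\G=(P,V,(V_p)_{p\in P},v_0,E)$ consists of a finite set $P$ of players, a finite directed graph $(V,E)$ in which every vertex has a successor, a partition $(V_p)_{p\in P}$ of $V$, and an initial vertex $v_0$.
\end{definition}
Player $p$ \emph{owns} the vertices in $V_p$.
A \emph{sink} is a vertex whose only successor is itself.

\paragraph*{Play and history}
A \emph{play} is an infinite path from $v_0$, and a \emph{history} is a finite one.
Replacing an arena by its product with a deterministic finite automaton that reads the play does not change the tree of histories.
We use such products freely.

\paragraph*{Strategy}
A \emph{strategy} of $p$ assigns to each history ending in $V_p$ a probability distribution on the successors of its last vertex.
It is \emph{pure} if each of these distributions is concentrated on one vertex.
One strategy for each player determines a probability measure on plays.
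By Kuhn's theorem for infinite games~\cite{Au64}, every strategy is equivalent to drawing a pure strategy at random before the play starts, and every such lottery over strategies is equivalent to a single strategy.

\paragraph*{Objective}
An \emph{objective} is an $\omega$-regular set of plays; see~\cite{Th90} for the facts on $\omega$-regular languages used below.
For $U\subseteq V$, the \emph{reachability} objective $\Reach(U)$ consists of the plays that visit $U$.
The \emph{B\"uchi} and \emph{co-B\"uchi} objectives for $U$ consist of the plays that visit $U$ infinitely often and finitely often, respectively.
A \emph{Muller} objective depends only on the set of vertices visited infinitely often.
Every objective becomes a Muller objective in a suitable product.
B\"uchi objectives are special cases of parity, Rabin, Streett and Muller objectives.

A \emph{winning condition} is an $\omega$-regular language $W\subseteq C^\omega$ over a finite set $C$ of colors.
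A \emph{$W$-objective} is given by a coloring $V\to C$ and consists of the plays whose sequence of colors is in $W$.
A finite word is \emph{bad} if it has no extension in $W$.
We call $W$ a \emph{safety condition} if every infinite word outside $W$ has a bad prefix.
A \emph{safety objective} is a $W$-objective for some safety condition $W$.

\paragraph*{Winning strategy}
We use the finite-memory determinacy of Muller games in the following form.
\begin{theorem}[\cite{BL69}]\label{thm:BL}
For every player $p$ and Muller objective $O$, there is a set $Z_p\subseteq V$ with the following properties.
Player $p$ has a pure finite-memory strategy $\tau_p$ such that every play that is consistent with $\tau_p$ and visits $Z_p$ is in $O$.
From every vertex outside $Z_p$, the other players have pure strategies that together keep the play out of $O$.
\end{theorem}

\section{Private Objectives and Related Equilibrium}\label{sec:concept}

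\begin{definition}
A \emph{game with private objectives} consists of a game arena and, for each player $p$, a finite set $\Theta_p$ of \emph{types}, a probability distribution $\mu_p$ on $\Theta_p$ with full support, called the \emph{prior}, and an objective $O_t$ for each $t\in\Theta_p$.
Player $p$ is \emph{public} if $|\Theta_p|=1$ and \emph{private} otherwise.
\end{definition}
All these data are known to all players.
The types are drawn independently according to the priors, and each player learns only her own type.
When a game is the input of a decision problem, its priors are rational.

A \emph{strategy profile} $\bmsigma$ gives a strategy $\sigma_t$ of $p$ for each player $p$ and each $t\in\Theta_p$.
The \emph{average strategy} of $p$ draws $t$ according to $\mu_p$ and then follows $\sigma_t$.
For $t\in\Theta_p$ and a strategy $\sigma$ of $p$, let $u_t(\sigma,\bmsigma)$ be the probability of $O_t$ when $p$ follows $\sigma$ and the other players follow their average strategies.

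\begin{definition}
For $\eps\ge0$, a strategy profile $\bmsigma$ is an \emph{$\eps$-equilibrium} if
\[
 u_t(\sigma,\bmsigma)\le u_t(\sigma_t,\bmsigma)+\eps
\]
for every player $p$, type $t\in\Theta_p$ and strategy $\sigma$ of $p$.
An \emph{equilibrium} is a $0$-equilibrium.
\end{definition}
This is the Bayesian Nash equilibrium of~\cite{Ha67}, and it is the usual Nash equilibrium when all players are public.
If all types of each player use the same pure strategy, it is the $(\bmalpha_1,\ldots,\bmalpha_n)$-Nash equilibrium of~\cite{NTS23}, where the $\bmalpha_j$ list all combinations of candidate objectives.
Our definition also lets a player reveal as much as she likes through her moves.
The negative results below are therefore not caused by any demand that the objectives \emph{stay} secret.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  pone/.style={circle,draw,minimum size=0.8cm},
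  ptwo/.style={rectangle,draw,minimum size=0.7cm}]
 \node[pone] (w1) at (0,1.6) {$w_1$};
 \node[ptwo] (w2) at (0,0) {$w_2$};
 \node[ptwo] (z2) at (2.5,1.6) {$z_2$};
 \node[pone] (z1) at (2.5,0) {$z_1$};
 \node[pone] (L) at (5,1.6) {$\sL$};
 \node[pone] (R) at (5,0) {$\sR$};
 \draw[->] (-1.1,1.6) -- (w1);
 \draw[->] (w1) to[bend right] (w2);
 \draw[->] (w2) to[bend right] (w1);
 \draw[->] (w1) -- (z2);
 \draw[->] (w2) -- (z1);
 \draw[->] (z1) -- (L); \draw[->] (z1) -- (R);
 \draw[->] (z2) -- (L); \draw[->] (z2) -- (R);
 \draw[->] (L) to[loop right] (L);
 \draw[->] (R) to[loop right] (R);
\end{tikzpicture}
\caption{The arena of the yielding game. Player 1 owns the circles and player 2 the squares.}
\label{fig:yield}
\end{figure}

\begin{example}\label{exm:yield}
In the \emph{yielding game} $\Yg$ of Figure~\ref{fig:yield}, two players have to settle on a side, $\sL$ or $\sR$.
At $w_p$, player $p$ either waits or \emph{yields}, which lets her opponent pick the side.
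Each player has four types, two for each side $s\in\{\sL,\sR\}$.
The \emph{eager} type $e_s$ wins if the play reaches $s$.
The \emph{firm} type $f_s$ wins unless the play reaches the other side.
Each of these objectives is both a B\"uchi and a co-B\"uchi objective.

If the type of player~1 were known, there would be a simple equilibrium.
Player~1 never yields, player~2 always yields, and player~1 picks her own side.
Theorem~\ref{thm:yield} shows that there is no equilibrium when both types are private.
\end{example}

\begin{example}\label{exm:cycle}
Suppose that the play starts on a cycle on which each player owns one vertex, that the rest of the arena is acyclic apart from its sinks and has no edge back to the cycle, and that every type wants to reach a set of sinks.
Then an equilibrium exists for all priors.
Require the last player of the first round to leave the cycle whatever her type is, and take an equilibrium of the resulting finite game.
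If she stays, let the others never leave, and let them react to her late departure as they would have reacted to a timely one.
She gains nothing by leaving late, and she loses by never leaving.
In particular, $\Yg$ has an equilibrium if its firm types are removed.
\end{example}

\section{Existence and Non-existence Results}\label{sec:exist}

\begin{theorem}\label{thm:exist}
A game with private objectives has an equilibrium if
(i) at most one player is private, or
(ii) all types of all private players have safety objectives.
In case (i), there is an equilibrium in pure strategies.
\end{theorem}
\begin{proof}
We treat the public players by the usual punishment argument~\cite{CMJ04,Br17}.
After taking a product, each public player $p$ has a Muller objective.
Let $Z_p$ and $\tau_p$ be as in Theorem~\ref{thm:BL}.
After a further product, each $\tau_p$ depends only on the current vertex.
Let $\G'$ be the arena that keeps, at the vertices of each public player $p$, only the edge chosen by $\tau_p$.
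We first find an equilibrium of the private players in $\G'$.

In case (i), each type of the private player follows a play of $\G'$ in her objective if there is one, and an arbitrary play otherwise.

In case (ii), we may assume that each vertex records the set of types for which the history has produced a bad prefix.
This set can only grow, so it is constant on every cycle.
Cut each play of $\G'$ at its first vertex that lies on a cycle of $\G'$, and let the types not recorded there win.
The cut occurs within $|V|$ steps, so this is a finite game, and it has an equilibrium by Nash's theorem~\cite{Na51,Ha67}.
After the cut, let everybody follow a fixed cycle through that vertex forever.
The types not recorded at the cut then win, and the recorded types cannot win by any continuation.
Hence we have an equilibrium in $\G'$.

We extend the profile to the whole arena.
Each public player $p$ follows $\tau_p$.
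Suppose that the first edge outside $\G'$ is taken by $p$ at a vertex $v$.
If $v\notin Z_p$, all types of the other players switch to the strategies that make $p$ lose from $v$.
If $v\in Z_p$, they continue arbitrarily.
A private player cannot leave $\G'$, so she has no profitable deviation.
For a public player $p$, fix the types and the pure strategies drawn by the others, and consider the vertex $v$ of her first departure from $\tau_p$.
If $v\in Z_p$, she would have won without departing.
If $v\notin Z_p$, she loses after departing.
Thus a deviation never turns her loss into a win.
\qed
\end{proof}

Neither assumption can be dropped, even for two players.

\begin{theorem}\label{thm:yield}
For all priors with full support, there is $\eps>0$ such that the yielding game $\Yg$ has no $\eps$-equilibrium.
\end{theorem}
\begin{proof}
Consider an $\eps$-equilibrium with $\eps$ small.
The constants in $O(\cdot)$ depend only on the priors.
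For a type $t$, let $X_t\in\mathbb{N}\cup\{\infty\}$ be the random time at which $t$ yields if her opponent keeps waiting.
Times of different players are independent, and they are different unless both are infinite.

A type who gets to pick the side wins by picking her own side and loses otherwise.
So, against any fixed type of the opponent, she picks the wrong side with probability $O(\eps)$.
A firm type can win surely by never yielding.
If $f$ and $f'$ are firm types of different players and different sides, then $\Pr[X_f<X_{f'}]$ and $\Pr[X_{f'}<X_f]$ are therefore $O(\eps)$.
It follows that
\begin{equation}\label{eq:firm}
 \Pr[X_f=\infty]=1-O(\eps)\quad\text{for every firm type } f .
\end{equation}

Fix a player.
Let $Y$ and $S$ be the yielding time and the side of her opponent, whose type is random, and let $q=\Pr[Y<\infty]$.
Suppose that both of her eager types wait until the same time $n$ and then yield.
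If $Y<n$, both win.
Otherwise the opponent's pick has the same distribution for both, and each pick makes exactly one of them win.
The sum of their winning probabilities thus tends to $1+q$ as $n\to\infty$.

In the given profile, write $X=X_{e_s}$.
Up to $O(\eps)$, type $e_s$ wins with probability at most $\Pr[Y<X]+\Pr[X<Y,\,S=s]$, which equals
\[
 q+\Pr[Y=\infty,\,S=s]-\Pr[X<Y<\infty,\,S\ne s]-\Pr[X=Y=\infty,\,S=s].
\]
Summed over the two sides, the first two terms give $1+q$.
Hence both subtracted terms are $O(\eps)$, for each player and each side.
By the bound on the last term and~\eqref{eq:firm}, every eager type has a finite time with probability $1-O(\eps)$.
Let $e$ and $e'$ be eager types of different players and different sides.
By the bound on the other term, $\Pr[X_e<X_{e'}<\infty]$ and $\Pr[X_{e'}<X_e<\infty]$ are both $O(\eps)$.
Their sum is $1-O(\eps)$, a contradiction.
\qed
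\end{proof}

\paragraph*{A stopping game}
To defeat the argument of Example~\ref{exm:cycle}, we make different types of one player want to leave a cycle at different vertices.
We first analyze an auxiliary game $\Sg$ with numerical losses.
Its players are $0,1,2$, with indices modulo~$3$.
Twelve \emph{positions} are visited cyclically at times $0,1,2,\ldots$ in the order
\[
 a_0,\,c_0,\,b_0,\,d_0,\;\; a_1,\,c_1,\,b_1,\,d_1,\;\; a_2,\,c_2,\,b_2,\,d_2 .
\]
Player $i$ owns $a_i$ and $b_i$, player $i+1$ owns $c_i$, and player $i+2$ owns $d_i$.
A time at which position $e$ is visited is an \emph{$e$-time}.
At each time, the owner of the current position may stop the game.

The types of a player are her four positions, each with probability $1/4$.
Type $c_i$ \emph{fears} position $b_i$, and type $d_i$ fears position $a_i$.
The types $a_i$ and $b_i$ fear nothing and are called \emph{patient}.
Let $\kappa=1/16$.
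The \emph{loss} of type $e$ is
\begin{itemize}
\item $\kappa$ if she stops the game at position $e$,
\item $0$ if another player stops it at a position that $e$ does not fear, and
\item $1$ in all other cases, including the case in which nobody stops.
\end{itemize}
A strategy of type $e$ is a random variable $X_e$ whose values are times of her player or~$\infty$.
In an $\eps$-equilibrium, no type can lower her expected loss by more than $\eps$.

Given such strategies, let $X^l$ be the time of player $l$ when her type is random, and let $Y^l$ be the minimum of the times of the other two players.
For a type $e$ of player $l$ and $n\le\infty$, let $H_e(n)$ be the probability that $Y^l<n$ and that $e$ fears the position visited at time $Y^l$.
The expected loss of $e$ from choosing $n$ is
\[
 L_e(n)=\begin{cases}
  H_e(n)+\kappa\Pr[Y^l\ge n] & \text{if $n$ is an $e$-time,}\\
  H_e(n)+\Pr[Y^l\ge n] & \text{otherwise, including } n=\infty .
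 \end{cases}
\]
With $L_e^*=\inf_n L_e(n)$, the equilibrium condition reads $\Ex[L_e(X_e)]\le L_e^*+\eps$.

\begin{lemma}\label{lem:stop}
There is $\eps_0>0$ such that $\Sg$ has no $\eps_0$-equilibrium.
\end{lemma}
\begin{proof}
Consider an $\eps$-equilibrium with $\eps>0$ small, and let $\delta=\sqrt{\eps}$.
All constants in $O(\cdot)$ are absolute.

Let $e$ be a type of player $l$.
Late $e$-times show that $L^*_e\le H_e(\infty)+\kappa\Pr[Y^l=\infty]$.
If $n$ is not an $e$-time, then $L_e(n)\ge H_e(\infty)+\Pr[Y^l=\infty]$.
If $e$ is patient, then $H_e=0$, and so $L_e(n)-L_e^*\ge\kappa\Pr[n<Y^l<\infty]$ for all $n$.
Therefore
\begin{align}
 \Pr[X_e\text{ is not an $e$-time}]\cdot\Pr[Y^l=\infty]&=O(\eps) &&\text{for every } e,\label{eq:proper}\\
 \Pr[X_e<Y^l<\infty]&=O(\eps) &&\text{for patient } e.\label{eq:patient}
\end{align}

\emph{Step 1: once a patient type begins to stop, the other players no longer stop.}
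Let $n^*$ be the least $n$ such that $\Pr[X_e\le n]\ge\delta$ for some patient type $e$.
It exists, since otherwise all patient types would choose $\infty$ with probability at least $1-\delta$, contradicting~\eqref{eq:proper}.
Let $i$ be the player of this type, so that $n^*$ is a time of $i$.
Put $j=i+1$ and $k=i+2$, and write $a,b,c,d$ for $a_i,b_i,c_i,d_i$.
By the minimality of $n^*$,
\begin{equation}\label{eq:alive}
 \Pr[X^l\ge n^*]\ge(1-\delta)/2\quad\text{for every player } l .
\end{equation}
By \eqref{eq:patient} and independence, $\Pr[n^*<Y^i<\infty]=O(\eps/\delta)=O(\delta)$.
Together with~\eqref{eq:alive}, this gives
\begin{equation}\label{eq:silent}
 \Pr[n^*\le X^l<\infty]=O(\delta),\qquad \Pr[X^l=\infty]\ge\tfrac12-O(\delta)\qquad(l=j,k).
\end{equation}
So $\Pr[Y^i=\infty]\ge 1/4-O(\delta)$, and by~\eqref{eq:proper} every type $e$ of player $i$ chooses an $e$-time with probability $1-O(\eps)$.
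Let $A(n)$ be the probability that $X^i$ is an $a$-time less than $n$, and define $B(n)$ in the same way for $b$-times.
Then
\begin{equation}\label{eq:AB}
 A(n^*),\,B(n^*)=O(\delta),\qquad A(\infty),\,B(\infty)\ge\tfrac14-O(\eps).
\end{equation}
Note also that $H_c(n)\le B(n)$ and $H_d(n)\le A(n)$.

\emph{Step 2: types $c$ and $d$ stop before $n^*$.}
By \eqref{eq:silent} and \eqref{eq:AB},
\[
 L_c(\infty)\ge B(\infty)\Pr[X^k=\infty]\ge\tfrac18-O(\delta).
\]
The first $c$-time precedes all $b$-times, so $L^*_c\le\kappa=1/16$.
Hence $\Pr[X_c=\infty]=O(\eps)$, and \eqref{eq:silent} gives $\Pr[X_c<n^*]=1-O(\delta)$.
In particular, $n^*$ is later than the first $c$-time.
No $a$-time lies between the first $c$-time and the first $d$-time, so $L_d^*\le A(n^*)+\kappa\le 1/16+O(\delta)$.
The same argument now gives $\Pr[X_d<n^*]=1-O(\delta)$.

Define $\pi_c=\Pr[X_c<Y^j<n^*]$ and $\pi_d=\Pr[X_d<Y^k<n^*]$.
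Player $k$ has type $d$ with probability $1/4$, so $\pi_c\ge\frac14\Pr[X_c<X_d<n^*]\Pr[X^i\ge n^*]$.
The symmetric bound holds for $\pi_d$, and \eqref{eq:alive} yields
\begin{equation}\label{eq:war}
 \pi_c+\pi_d\ge\tfrac18-O(\delta).
\end{equation}

\emph{Step 3: player $i$ begins to stop too slowly to justify this.}
For $n<n^*$ we have $L_c(n)\ge\kappa\Pr[Y^j\ge n^*]+\kappa\Pr[n<Y^j<n^*]$.
By Step~2,
\[
 \Ex[L_c(X_c)]\ge\kappa\Pr[Y^j\ge n^*]+\kappa\pi_c-O(\delta).
\]
For a $c$-time $n>n^*$, on the other hand,
\[
 L_c(n)\le B(n)+\kappa\Pr[Y^j\ge n^*]-\kappa\Pr[n^*\le Y^j<n],
\]
and the last probability is at least $(A(n)-A(n^*))\Pr[X^k=\infty]\ge A(n)/2-O(\delta)$.
The equilibrium conditions for $c$ and, symmetrically, for $d$ thus imply
\begin{align}
 \pi_c+A(n)/2&\le16B(n)+O(\delta)&&\text{for every $c$-time } n>n^*,\label{eq:c}\\
 \pi_d+B(n)/2&\le16A(n)+O(\delta)&&\text{for every $d$-time } n>n^*.\label{eq:d}
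\end{align}
Let $n\ge n^*$.
If $A(n+1)>A(n)$, then $n$ is an $a$-time, so $n+1$ is a $c$-time and $B(n+1)=B(n)$.
In that case \eqref{eq:c} gives $A(n+1)\le32B(n)+O(\delta)$.
Similarly, if $B(n+1)>B(n)$, then \eqref{eq:d} gives $B(n+1)\le32A(n)+O(\delta)$.
Starting from \eqref{eq:AB} and applying this twelve times, we see that $A(n)$ and $B(n)$ are $O(\delta)$ for all $n\le n^*+12$.
The times $n^*+1,\ldots,n^*+12$ include a $c$-time and a $d$-time.
Hence \eqref{eq:c} and \eqref{eq:d} give $\pi_c+\pi_d=O(\delta)$, which contradicts~\eqref{eq:war}.
\qed
\end{proof}

It remains to produce the loss $\kappa$ in a deterministic arena with win-lose objectives.
We use part of another player's type as a source of randomness.
Since her waiting may leak this randomness, we make it long enough that most of it stays hidden.

\begin{theorem}\label{thm:reach}
There are $\eps>0$ and a three-player game $\Rg$ with private reachability objectives and uniform priors that has no $\eps$-equilibrium.
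\end{theorem}
\begin{proof}
Take $\eps_0$ from Lemma~\ref{lem:stop}.
Let $\eps=\eps_0/10$, let $K\ge4/\eps_0$ be an integer, and let $M=K^3$.
For each position $f$ of $\Sg$, choose as its \emph{referee} a player who does not own $f$ and has no type that fears $f$.
This is possible because at most one type fears $f$.

The arena of $\Rg$ contains the cycle of the twelve positions, with the same owners, and starts at $a_0$.
From each position $f$, a second edge, which stands for stopping, leads to a vertex of the referee of $f$.
There she \emph{announces} a vector $z\in\mathbb{Z}_{16}^M$ by moving to a sink $(f,z)$.

A type of a player is a tuple $(e,\gamma,m,r)$, where the \emph{role} $e$ is one of her positions, $\gamma\in\mathbb{Z}_{16}^M$, $1\le m\le M$ and $r\in\mathbb{Z}_{16}$.
The target set of this type consists of the sinks $(f,z)$ such that either
\begin{itemize}
\item $f=e$ and $z_m\ne r$, or
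\item $f$ belongs to another player, $e$ does not fear $f$, and $z=\gamma$ in case she is the referee of $f$.
\end{itemize}

Suppose that $\Rg$ has an $\eps$-equilibrium.
Let $X^l$ be the time at which player $l$, with a random type, stops if nobody has stopped before.
Let $X_e$ be $X^l$ conditioned on role $e$.
These variables form a strategy profile of $\Sg$.
Let $\lambda_e$ be the average losing probability in $\Rg$ of the types with role $e$.

Let all types with role $e$ deviate by stopping at the same time $n\le\infty$, and by announcing their own $\gamma$ when they are the referee.
The announcement that follows their stop then does not depend on $r$, so their average losing probability is exactly $L_e(n)$.
Hence
\begin{equation}\label{eq:upper}
 \lambda_e\le L_e^*+\eps .
\end{equation}

For a lower bound, let $k$ be the referee of $e$, let $\gamma$ be the vector in her random type, and put
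\[
 D(m,r)=\sup_n\,\bigl|\Pr[X^k>n,\ \gamma_m=r]-\kappa\Pr[X^k>n]\bigr| .
\]
We claim that for each $r$, the average of $D(m,r)$ over $m$ is at most $2/K$.
The events $\{X^k>n\}$ are nested.
Grouping them by probability into intervals of length $1/K$, we find events $F_1,\ldots,F_K$ such that each $\{X^k>n\}$ differs from some $F_h$ by an event of probability at most $1/K$.
The variables $\varphi_m=\one[\gamma_m=r]-\kappa$ are pairwise orthogonal and bounded by $1$ in absolute value.
Bessel's inequality gives $\sum_m\Ex[\varphi_m\one_{F_h}]^2\le1$ for each $h$.
Since
\[
 D(m,r)\le\frac1K+\Bigl(\sum_{h}\Ex[\varphi_m\one_{F_h}]^2\Bigr)^{1/2},
\]
the average over $m$ is at most $1/K+\sqrt{K/M}=2/K$, as claimed.

Every outcome with loss $1$ for $e$ in $\Sg$ is losing for the types with role $e$ in $\Rg$.
Now fix such a type, with parameters $m$ and $r$, and an $e$-time $n$ drawn by her, and let $l$ be her player.
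By the independence of the players,
\[
 \Pr[Y^l>n,\ \gamma_m=r]\ge\kappa\Pr[Y^l>n]-D(m,r).
\]
On this event she loses, unless the referee announces a vector other than $\gamma$.
A referee wins by announcing $\gamma$ and loses otherwise.
So player $k$ makes a false announcement with probability at most $\eps$, and with probability at most $4\eps$ given that $l$ has role $e$.
Averaging, we obtain $\lambda_e\ge\Ex[L_e(X_e)]-2/K-4\eps$.
By~\eqref{eq:upper}, the variables $X_e$ form a $(5\eps+2/K)$-equilibrium of $\Sg$.
Since $5\eps+2/K\le\eps_0$, this contradicts Lemma~\ref{lem:stop}.
\qed
\end{proof}

\section{Undecidability Results}\label{sec:undec}

A player who punishes a private opponent must use one strategy against all of the opponent's types.
The next lemma shows that this task can encode Post's correspondence problem (PCP), which is undecidable~\cite{Po46}.
An instance of PCP is a finite family of pairs $(x_a,y_a)$ of words over $\{1,2\}$.
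A \emph{solution} is a non-empty sequence $a_1\cdots a_n$ with $x_{a_1}\cdots x_{a_n}=y_{a_1}\cdots y_{a_n}$.

Suppose that some sinks of an arena carry labels $b\in\{-1,1\}^I$, where $I$ is a finite set, and let $\theta\in\{0,\frac12\}^I$.
For $i\in I$ and $s\in\{-1,1\}$, the \emph{bit objective} $(i,s)$ is to reach a labeled sink with $b_i=s$.
Its \emph{quota} is $(1+s\theta_i)/2$, which is the probability of $b_i=s$ when the label has mean $\theta$.
Every quota is at least $1/4$.

\begin{lemma}\label{lem:pcp}
From an instance of PCP one can compute a finite set $I$, a vector $\theta\in\{0,\frac12\}^I$ and a two-player arena $\Ig$ with labeled sinks such that the following hold.
\begin{enumerate}
\item[(a)] If the instance has no solution, then player~2 has a strategy against which player~1 cannot achieve any bit objective with probability above its quota.
\item[(b)] If it has a solution, then there is $\eta>0$ such that against every strategy of player~2, player~1 can exceed the quota of some bit objective by at least $\eta$.
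\end{enumerate}
\end{lemma}
The Appendix contains the proof.
We attach $\Ig$ to a game without equilibria, so that the threat in (a) is the only way to keep the play out of that game.

\begin{theorem}\label{thm:undec}
It is undecidable whether a game with private objectives has an equilibrium, and it is undecidable whether it has an $\eps$-equilibrium for every $\eps>0$.
Both statements hold, with uniform priors, for
\begin{enumerate}
\item[(i)] two-player games in which every objective is both B\"uchi and co-B\"uchi, and
\item[(ii)] five-player games with reachability objectives.
\end{enumerate}
\end{theorem}
\begin{proof}
From an instance of PCP we construct a game that has an equilibrium if the instance has no solution, and that has no $\eps$-equilibrium for some $\eps>0$ otherwise.

\emph{Construction for (i).}
At the initial vertex, player~1 moves to one of two vertices $\vout$ and $\vin$ of player~2.
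At $\vin$, player~2 moves to the initial vertex of $\Ig$ or to that of the yielding game $\Yg$.
At $\vout$, she moves to one of four new sinks $o_1,\ldots,o_4$, whose labels are chosen so that their average is $\theta$.

Player~2 has her four types from $\Yg$.
The $j$-th of them wins if the play reaches $o_j$, or if it enters $\Yg$ and she wins there.
Player~1 has her four types from $\Yg$, each of which wins if the play enters $\Yg$ and she wins there.
She also has a \emph{bit type} for each bit objective.
Every objective depends only on the strongly connected component in which the play eventually stays, so it is both B\"uchi and co-B\"uchi.

\emph{No solution.}
Let all types of player~1 move to $\vout$.
Let the $j$-th type of player~2 move from $\vout$ to $o_j$, and from $\vin$ to $\Ig$, where she follows the strategy of Lemma~\ref{lem:pcp}(a).
Player~2 wins surely.
Each bit type obtains her quota and cannot obtain more, and the other types of player~1 cannot win at all.
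This is an equilibrium.

\emph{A solution exists.}
Suppose that there are $\eps$-equilibria for a sequence $\eps\to0$.
We write $o(1)$ for quantities that tend to $0$, and we pass to subsequences as needed.
We say that player~1 \emph{enters} if she moves to $\vin$, and that player~2 enters if her choice at $\vin$ is $\Yg$.

Assume first that player~1 enters with probability $o(1)$.
Then each type of player~2 chooses her own sink at $\vout$ with probability $1-o(1)$, so each bit type obtains her quota up to $o(1)$.
A firm type of player~1 obtains $o(1)$, although she could win surely inside $\Yg$.
Hence player~2 enters with probability $o(1)$.
Apply Lemma~\ref{lem:pcp}(b) to the average strategy of player~2 conditioned on her moving to $\Ig$.
Some bit type then gains $\eta-o(1)$ by deviating, a contradiction.

We may thus assume that player~1 enters with probability bounded away from~$0$.
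For each of the eight types from $\Yg$, define her \emph{value} as the supremum, over her strategies, of the probability that the play enters $\Yg$ and she wins there.
In the given profile she wins inside $\Yg$ with probability at least her value minus~$\eps$.
Consequently, a type whose value is bounded away from $0$ enters with probability $1-o(1)$.
This applies to the firm types of player~2, and then to those of player~1.

It also applies to the eager types.
Suppose that the type $e_s$ of a player $p$ has value $o(1)$.
She could enter and wait, so the probability that the opponent enters and has a finite yielding time is $o(1)$.
She could also follow the average strategy of $p$, so the profile reaches the sink $s$ with probability $o(1)$.
The opponent's type $f_s$ enters and waits forever with probability $1-o(1)$, and she picks the wrong side with probability $o(1)$.
Hence the probability that $p$ enters and has a finite yielding time is $o(1)$ as well.
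Thus the sinks of $\Yg$ are reached with probability $o(1)$, and the other eager type of $p$ also has value $o(1)$.
However, both eager types could yield at the first opportunity, so the sum of their values is at least the probability that the opponent enters.
This is a contradiction.

So all eight types enter with probability $1-o(1)$, and a bit type who moves to $\vin$ wins with probability $o(1)$.
One of the bit types $(i,1)$ and $(i,-1)$ wins with probability at least $1/2$ at $\vout$, and she moves there with probability $1-o(1)$.
Therefore each type of player~2 chooses her own sink at $\vout$ with probability $1-o(1)$.
Every bit type then obtains at least $1/4-o(1)$ at $\vout$, so she enters with probability $o(1)$.
In summary, $\Yg$ is reached with probability bounded away from $0$, and given that it is reached, the distribution of the types tends to the uniform one on the types of $\Yg$.
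The strategies used inside $\Yg$ thus form an $o(1)$-equilibrium of $\Yg$ with uniform priors, which contradicts Theorem~\ref{thm:yield}.

\emph{Part (ii).}
Replace $\Yg$ by the game $\Rg$ of Theorem~\ref{thm:reach}, played by three new players, and let $v$ be its initial vertex.
Player~2 has four types, with objectives $\Reach(\{o_j,v\})$.
Player~1 has the bit types and one more type, with objective $\Reach(\{v\})$.
If there is no solution, the profile above is again an equilibrium, with arbitrary strategies for the new players.
Suppose that there is a solution.
The case in which player~1 enters with probability $o(1)$ is excluded as before, with her additional type in place of a firm type.
In the other case, every type of player~2 moves from $\vin$ to $v$ with probability $1-o(1)$.
Then $\Rg$ is reached with probability bounded away from $0$, independently of the types of the new players.
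Their strategies form an $o(1)$-equilibrium of $\Rg$, which contradicts Theorem~\ref{thm:reach}.
\qed
\end{proof}

We can now classify all winning conditions, because each condition that is not a safety condition can express reachability.

\begin{theorem}\label{thm:dichotomy}
Let $W$ be an $\omega$-regular winning condition, and consider the games with private objectives in which every type has a $W$-objective.
\begin{enumerate}
\item[(i)] If $W$ is a safety condition, then every such game has an equilibrium.
\item[(ii)] Otherwise, there is such a game with three players that has no $\eps$-equilibrium for some $\eps>0$.
Moreover, both problems of Theorem~\ref{thm:undec} are undecidable for such games with five players.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:exist}.
For (ii), the infinite words outside $W$ that have no bad prefix form a non-empty $\omega$-regular language.
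It contains an ultimately periodic word $uv^\omega$.
Fix a deterministic Muller automaton for $W$.
After replacing $u$ by some $uv^i$ and $v$ by some $v^j$ with $j\ge1$, the automaton is in the same state after $u$ and after $uv$.
Since $u$ is not bad, there is an ultimately periodic word $x$ with $ux\in W$.
Thus
\[
 uv^\omega\notin W\qquad\text{and}\qquad uv^nx\in W\quad\text{for all } n\ge0 .
\]

For an objective $\Reach(U)$, consider the following finite-state transducer, which reads the play and emits one color per vertex.
It first emits $u$.
After $u$, and after each copy of $v$, it checks whether $U$ has been visited.
If so, it emits $x$, and otherwise it emits another copy of $v$.
Its output is in $W$ exactly when the play is in $\Reach(U)$.
Taking the product of the arena with one such transducer for each type turns all reachability objectives into $W$-objectives.
The construction is effective and preserves strategies and winning probabilities.
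Now (ii) follows from Theorems~\ref{thm:reach} and~\ref{thm:undec}(ii).
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied turn-based games in which objectives are drawn independently and hidden from the other players.
Among the $\omega$-regular winning conditions, exactly the safety conditions guarantee an equilibrium for any number of such players.
For every other condition, approximate equilibria can fail to exist with three players, and existence is undecidable with five.
For B\"uchi and co-B\"uchi objectives and all classes containing either of them, one private player never destroys existence, while two already make it undecidable.

For reachability objectives we have not determined the exact thresholds.
We do not know whether $\eps$-equilibria always exist when exactly two players are private, since Lemma~\ref{lem:stop} relies on a conflict between two opponents of the player who ends the game.
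We also do not know whether undecidability holds with fewer than five players.
Another direction is to find extensions of the model, such as a trusted mediator, that restore existence while revealing little about the objectives.

\appendix
\section*{Appendix}

We prove Lemma~\ref{lem:pcp}.
The quotas will force the final label to have mean exactly $\theta$.
Player~2 delivers this mean in installments, by ending the game with some probability in each round.
The part not yet delivered serves as a memory, and player~1 can test that it evolves by the matrices she selects.

\paragraph*{Matrices}
For a sequence $w=a_1\cdots a_k$, let $\alpha$ and $\beta$ be the numbers whose ternary expansions are $x_{a_1}\cdots x_{a_k}$ and $y_{a_1}\cdots y_{a_k}$, and put
\[
 z(w)=(1,\ \alpha,\ \beta,\ \alpha^2,\ \alpha\beta,\ \beta^2).
\]
For the empty sequence this is $(1,0,0,0,0,0)$.
Appending $a$ changes each of $\alpha$ and $\beta$ by an affine map with non-negative integer coefficients.
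Hence $z(wa)=M_az(w)$ for a computable $6\times6$ matrix $M_a$ of non-negative integers.
The linear form $g(z)=z_4-2z_5+z_6-z_1$ satisfies $g(z(w))=(\alpha-\beta)^2-1$.
Different words over $\{1,2\}$ have different ternary values, so a non-empty $w$ is a solution exactly when $g(z(w))<0$.
Let $N$ be eight times the largest row sum of the matrices $M_a$.

\paragraph*{Registers and tests}
The set of \emph{registers} is $Q=\{0,1\}\times\{1,\ldots,6\}\times\{1,\ldots,N\}$.
The registers with first component $h$ form \emph{bank} $h$.
For $r\in\mathbb{R}^Q$ and $\xi\in\mathbb{R}^6$, bank $h$ of $r$ \emph{holds} $\xi$ if $r_{h,j,n}=\xi_j$ for all $j$ and $n$.

A \emph{test} is a vector $c\in\{-1,0,1\}^Q$, and $r$ \emph{passes} $c$ if $c\cdot r\ge0$.
For a bank $h$ and an index $a$, put $h'=1-h$, and let $T(h,a)$ be the set of tests that express the following constraints, with two tests for each equation:
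\begin{gather*}
 r_{h',j,n}=r_{h',j,1}\qquad(1\le j\le6,\ 2\le n\le N),\\
 \sum_{n=1}^{N}r_{h',j,n}=\sum_{l=1}^{6}\ \sum_{n=1}^{M_a(j,l)}r_{h,l,n}\qquad(1\le j\le6),\\
 r_{h',4,1}-r_{h',5,1}-r_{h',5,2}+r_{h',6,1}-r_{h',1,1}\ge0 .
\end{gather*}
If bank $h$ of $r$ holds $\xi$, then
\begin{equation}\label{eq:tests}
 \begin{aligned}
 &r\text{ passes all tests in }T(h,a)\\
 &\qquad\iff\text{bank $h'$ of $r$ holds }M_a\xi/N\ \text{ and }\ g(M_a\xi)\ge0 .
 \end{aligned}
\end{equation}

Each register has two bits, that is, $I=Q\times\{1,2\}$.
For $b\in\mathbb{R}^I$, let $\bar b\in\mathbb{R}^Q$ assign to each register the average of its two bits.
Let $\theta_i=1/2$ for the bits of the registers $(0,1,n)$, and $\theta_i=0$ for all other bits.
Then bank $0$ of $\bar\theta$ holds $(\frac12,0,0,0,0,0)$, and bank $1$ holds the zero vector.

\paragraph*{The arena}
The arena $\Ig$ has one sink for each label $b\in\{-1,1\}^I$.
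It is played in rounds $k=1,2,\ldots$, and round $k$ proceeds as follows, where $h=(k-1)\bmod2$.
\begin{enumerate}
\item Player~1 selects an index $a_k$.
\item Player~2 either continues, or moves to a sink $b$ such that $\bar b$ is zero on bank $h$.
\item Player~1 either starts the next round, or selects a test $c\in T(h,a_k)$.
In the latter case, player~2 must move to a sink $b$ such that $\bar b$ passes $c$.
\end{enumerate}
A vertex only needs to record the step, $h$, the current index and the selected test, so the arena is finite.
A \emph{probe} of length $k$ is a pure strategy of player~1 that selects $k$ indices and then a test.
Under a probe, the play surely ends in a sink.

\begin{proof}[of Lemma~\ref{lem:pcp}]
For a sequence $a_1a_2\cdots$ of indices, put
\[
 \xi_k=z(a_1\cdots a_k)/(2N^k)\quad(k\ge0),\qquad \xi_{-1}=0 .
\]
Then $\xi_k=M_{a_k}\xi_{k-1}/N$ for $k\ge1$, and for $k\ge0$ all entries of $\xi_k$ lie in $[0,8^{-k}/2]$.

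(a) Given the indices selected so far, let $r_k\in\mathbb{R}^Q$ hold $\xi_k$ in bank $k\bmod2$ and $\xi_{k-1}$ in the other bank.
Thus $r_0=\bar\theta$.
Since there is no solution, \eqref{eq:tests} shows that $r_k$ passes every test available in round $k$.
The difference $d_k=r_{k-1}-r_k$ is zero on bank $(k-1)\bmod2$ and holds $\xi_{k-2}-\xi_k$ in the other bank.
Define
\[
 \lambda_1=1/16,\qquad\lambda_k=8^{2-k}/2\quad(k\ge2),\qquad m_k=1-\lambda_1-\cdots-\lambda_k .
\]
Then $\|d_k\|_\infty\le\lambda_k$.
The sum of all $\lambda_k$ is $1/16+4/7<2/3$.
Hence $\|r_k\|_\infty\le1/16<m_k$ for $k\ge2$, and also $\|r_1\|_\infty\le1/2<m_1$.

We use the following observation.
Suppose that $r\in[-1,1]^Q$ is zero on a given bank, or passes a given test $c$.
Then $r$ is a convex combination of points of $\{-1,0,1\}^Q$ with the same property.
This is clear in the first case.
In the second, a vertex of the polytope $\{r\in[-1,1]^Q\mid c\cdot r\ge0\}$ is either a vertex of the cube or the point where the hyperplane $c\cdot r=0$ crosses an edge of the cube, and the latter is integral because $c\in\{-1,0,1\}^Q$.
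Each point of $\{-1,0,1\}^Q$ equals $\bar b$ for some label $b$, and we realize each zero entry by a fair choice between the bit pairs $(1,-1)$ and $(-1,1)$.
We thus obtain a random label $b$ such that $\bar b$ always has the given property and both bits of each register $q$ have mean $r_q$.
We say that this label \emph{realizes} $r$.

Player~2 plays as follows.
In step~2 of round $k$, she ends the game with probability $\lambda_k/m_{k-1}$, using a label that realizes $d_k/\lambda_k$.
If she is tested in round $k$, she uses a label that realizes $r_k/m_k$.
Under a probe of length $k$, the game ends in step~2 of round $j\le k$ with probability $\lambda_j$, and the test is reached with probability $m_k$.
Therefore
\[
 \Ex[\bar b]=d_1+\cdots+d_k+r_k=\bar\theta .
\]
The two bits of each register have the same mean, so $\Ex[b]=\theta$, and every bit objective is achieved with probability exactly its quota.
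Under a pure strategy that never tests, the probability of achieving a bit objective within $k$ rounds is at most that under the corresponding probe of length $k$.
Letting $k\to\infty$, we see that this strategy does not exceed the quota either.
Every other strategy of player~1 is a mixture of these pure strategies.

(b) Let $a_1\cdots a_n$ be a solution, and consider the finitely many probes that select a non-empty prefix of it.
The largest excess over a quota, among these probes and all bit objectives, is a continuous function of finitely many distributions chosen by player~2.
By compactness, it suffices to show that this excess is positive for every strategy of player~2.

Suppose that it is not positive for some strategy.
Under each of the probes, the probabilities of $(i,1)$ and $(i,-1)$ sum to $1$, and so do their quotas.
Hence all quotas are met exactly, and $\Ex[b]=\theta$.
Now let $d_k$ be the expectation of $\bar b$ multiplied by the indicator that the game ends in step~2 of round $k$.
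This vector is the same for all of the probes of length at least $k$, and it is zero on bank $(k-1)\bmod2$.
Put $r_k=\bar\theta-d_1-\cdots-d_k$.
Under the probe of length $k$ with test $c$, the vector $r_k$ is the expectation of $\bar b$ multiplied by the indicator that the test is reached.
So $r_k$ passes every test available in round $k$.

Bank $0$ of $r_0$ holds $\xi_0$.
If bank $(k-1)\bmod2$ of $r_{k-1}$ holds $\xi_{k-1}$, then so does the same bank of $r_k$.
By~\eqref{eq:tests}, bank $k\bmod2$ of $r_k$ then holds $\xi_k$, and $g(\xi_k)\ge0$.
By induction $g(\xi_n)\ge0$, which is impossible because $a_1\cdots a_n$ is a solution.
\qed
\end{proof}

\end{document}
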